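# The Lifetime of Sampled Stochastic Attitude Estimators with Prescribed Performance on SO(3)

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how long the two stochastic attitude estimators of Hashim (2020) keep their prescribed performance when they are sampled as in Algorithm 1 of that work. Vector measurements are exact, and the angular velocity is bounded and continuous. The gyro has a constant bias and white noise of constant intensity $Q_i>0$ on each axis. The steady-state bound $\varrho_\infty$ and the decay rate of the performance function satisfy two explicit conditions. In continuous time, the bound is kept and the attitude error tends to zero almost surely. However, the adaptive noise estimate, previously claimed to converge, grows like $\sqrt t$. With sampling period $\Delta\to0$, this growth causes a violation, at or between samples, after a time $T_\Delta$ of order $\Delta^{-2}$. For the semi-direct estimator with adaptation gain $\gamma_2$, the lifetime is asymptotically deterministic:
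$$\Delta^2T_\Delta\longrightarrow\frac{4\varrho_\infty^3}{3\gamma_2\max_iQ_i^2}\quad\text{in probability.}$$
An explicit cap on the noise estimate extends the lifetime beyond every power of $1/\Delta$.

**Index Terms.** Attitude estimation, SO(3), prescribed performance, stochastic differential equations, adaptive gain, sampled-data systems.

## I. Introduction

An attitude estimator may be required to run for hours without a restart. Nonlinear complementary filters [2] propagate the attitude with a gyro and correct it with vector measurements. The prescribed performance method [3] adds a user-specified bound on the error, enforced by a gain that rises as the bound is approached.

Hashim [1] combined these ideas with an adaptation to unknown noise intensity in the spirit of [4]. The resulting semi-direct and direct estimators contain an estimate $\hat\sigma$ of the gyro noise covariance, which also acts as a feedback gain. Theorems 1 and 2 of [1] assert that the attitude error vanishes and all error signals remain bounded. Discrete versions are tested there over 30 seconds. Since $\hat\sigma$ can only increase, it is natural to ask *how long a sampled estimator can be left running*.

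Several related facts are known. The high-gain law $\dot k=x^2$ of [5] can drift under persistent disturbances, which motivated dead zones [6] and funnel control [7]. A growing gain conflicts with a fixed sampling period, so [8], [9] adapt the period too. The linearization of the present estimators is an adaptive Langevin thermostat [10] with target temperature zero. Almost sure confinement of diffusions by unbounded continuous-time feedback is studied in [11]–[13]. To the author's knowledge, this literature gives neither a failure-time law for a sampled adaptive estimator nor the long-time behavior of the estimators of [1].

Under Assumption 1 below, the contributions are as follows.

1. The proofs in [1] omit an Itô term. Almost sure prescribed performance and attitude convergence are established by a different argument, with the exact decay exponent.
2. The boundedness assertion is disproved, and the growth of $\|\hat\sigma\|$ is found with its constant.
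3. Both sampled estimators have a lifetime of order $\Delta^{-2}$. For the semi-direct estimator the constant is exact, and it is independent of the motion, the bias, the initial error and the other gains.
4. A cap on $\hat\sigma$ is shown to remove this limitation.

Section II collects notation. Section III states the problem. Section IV contains the main results, and Section V evaluates them for the parameters of [1]. Section VI concludes.

## II. Notations and Preliminaries

Let $[v]_\times w=v\times w$, and let $\mathbf{vex}$ be the inverse of $[\cdot]_\times$. Put
$$\Upsilon(A)=\mathbf{vex}\big(\tfrac12(A-A^\top)\big),\qquad \|A\|_I=\tfrac14\mathrm{Tr}\{\mathbf I_3-A\}.$$
The letters $c,C$ denote positive constants that may change from line to line, and $\|\cdot\|_F$ is the Frobenius norm.

Let $M$ be symmetric positive definite with trace 3. Set $N=\frac12(3\mathbf I_3-M)$, with extreme eigenvalues $0<\lambda_-\le\lambda_+$. If $\tilde R\in\mathbb{SO}(3)$ has unit quaternion $(q_0,q)$, then by [1, Appendix A]
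$$e:=\|M\tilde R\|_I=q^\top Nq,\qquad x:=\Upsilon(M\tilde R)=2(q_0\mathbf I_3-[q]_\times)Nq .$$
Consequently
$$\|x\|^2\ge4\lambda_-q_0^2e,\qquad q^\top x=2q_0e. \tag{1}$$
The derivatives of $e$ and $x$ along $\tilde R\exp(s[v]_\times)$ at $s=0$ are $\frac12x^\top v$ and $Hv$, where
$$H=\tfrac12\big(\mathrm{Tr}\{M\tilde R\}\mathbf I_3-\tilde R^\top M\big),\qquad v^\top Hv\ge(\lambda_--2e)\|v\|^2. \tag{2}$$
Consider a set $\{e\le\varrho\}$ with $\varrho<\lambda_-/2$. On it, the rotation angle is bounded by a constant smaller than $\pi/2$ and is comparable with $\|x\|$. Moreover, $H=N+O(\|x\|)$ is uniformly invertible there.

Two probabilistic inequalities are needed. First, let $p\ge2$ be even and $0<\alpha\le1$. Let $z,z_0$ be fixed vectors, and let $m$ be a centered random vector. If $\|z\|\le(1-\alpha)\|z_0\|+\alpha h$ and $(\mathbb E\|m\|^p)^{2/p}\le\alpha h^2$, then
$$\mathbb E\|z+m\|^p\le(1-\alpha)\|z_0\|^p+C_p\alpha h^p. \tag{3}$$
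Indeed, Taylor's formula bounds the left side by $(\|z\|^2+C_p\alpha h^2)^{p/2}$, and two applications of convexity give (3).

Second, Anderson's inequality [14] implies that, for a centered Gaussian vector $Z$, a fixed vector $z$ and $A>0$,
$$\mathbb E\min\{A,\|z+Z\|^2\}\ge\mathbb E\min\{A,\|Z\|^2\}. \tag{4}$$

## III. Problem Formulation

### A. Measurements and Estimators in Continuous Form

The attitude obeys $\dot R=R[\Omega]_\times$. The gyro delivers $\Omega_m\,dt=(\Omega+b)\,dt+Q\,d\beta$, where $b$ is constant and $\beta$ is a standard Brownian motion in $\mathbb R^3$. Vector measurements are exact, as in the analysis of [1]. They determine $M=R^\top M^{\mathcal I}R$, where $M^{\mathcal I}$ is constant and positive definite with trace 3. Write $\tilde R=R^\top\hat R$ and $\tilde b=b-\hat b$.

Prescribed performance means
$$e(t)<\varrho(t)=(\varrho_0-\varrho_\infty)\exp(-\ell t)+\varrho_\infty,\qquad \varrho_0\ge\varrho_\infty>0 .$$
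In the notation of [1], $\varrho=\bar\delta\xi$ with $\underline\delta=\bar\delta$. Define
$$\mathcal E=\operatorname{artanh}\frac e\varrho,\quad \mu=\frac{\cosh^2\mathcal E}{2\varrho},\quad \chi=k_w\mu\mathcal E-\frac{\dot\varrho}{\varrho},\quad V=\mathcal E\exp\mathcal E .$$
Then $V'=(\mathcal E+1)\exp\mathcal E$ and $V''=(\mathcal E+2)\exp\mathcal E$. With $k_w,\gamma_1,\gamma_2>0$, the direct estimator of [1] is the Stratonovich system
$$\begin{aligned}
d\hat R&=\hat R\big[(\Omega+\tilde b-W)dt+Q\circ d\beta\big]_\times,\\
\dot{\hat b}&=\gamma_1\mu V'x,\qquad \dot{\hat\sigma}_i=\gamma_2\mu^2V''x_i^2,\\
W&=2\mu\frac{V''}{V'}\operatorname{diag}(\hat\sigma)x+\frac{\chi}{2\lambda_-q_0^2}\,x .
\end{aligned} \tag{5}$$
The semi-direct estimator is the case $M=N=\mathbf I_3$, with $k_w$ multiplied by four.

**Assumption 1.** The angular velocity is deterministic, bounded and continuous. The matrix $Q=\operatorname{diag}(Q_1,Q_2,Q_3)$ is constant, with every $Q_i>0$. The design satisfies
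$$\varrho_\infty<\lambda_-/2,\qquad \ell>\tfrac12\max_iQ_i^2 .$$
The initial state is deterministic, with $e(0)<\varrho_0$, $q_0(0)\ne0$ and $\hat\sigma_i(0)\ge0$.

**Definition 1.** The estimator is *aligned* if $N$ is constant and diagonal. The semi-direct estimator is aligned for every motion.

**Remark 1.** In Itô form,
$$de=\tfrac12x^\top\big((\tilde b-W)dt+Q\,d\beta\big)+\tfrac14\mathrm{Tr}\{HQ^2\}dt. \tag{6}$$
The last term is absent from [1], where the Wong–Zakai correction differentiates $\mu$ but not $x$. It is strictly positive at $\tilde R=\mathbf I_3$.

It is convenient to introduce
$$k=\frac{2\hat\sigma}{\varrho_\infty},\quad K=\operatorname{diag}(k),\quad \Gamma=\frac{\gamma_2}{\varrho_\infty^3},\quad a=\frac{\gamma_1}{2\varrho_\infty}.$$
For small errors and large times, $W\approx Kx$, $\dot{\hat b}\approx ax$ and $\dot k_i\approx\Gamma x_i^2$.

**Lemma 1.** Under Assumption 1, the solution of (5) almost surely exists for all time, with $e<\varrho$ and $q_0\neq0$. There are deterministic $c_1,C_1>0$ such that, almost surely for all large $t$,
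$$\min_ik_i>c_1\sqrt t,\qquad\|k\|<C_1\sqrt t,$$
$$c_1\sqrt t\le\int_0^t\|x\|^2ds\le C_1\sqrt t,\qquad \int_0^t\|\tilde b\|^2ds\le C_1t^{3/2}.$$

**Proof.** See Appendix A.

### B. Estimators in Discrete Form

Let $t_n=n\Delta$, $\Omega_n=\Omega(t_n)$ and $\nu_n=Q(\beta(t_{n+1})-\beta(t_n))$. Following Algorithm 1 of [1], set
$$\begin{aligned}
R_{n+1}&=R_n\exp([\Delta\Omega_n]_\times),\\
\hat R_{n+1}&=\hat R_n\exp([\Delta\Omega_n+u_n]_\times),\qquad u_n=\Delta(\tilde b_n-W_n)+\nu_n .
\end{aligned} \tag{7}$$
The variables $\hat b$ and $\hat\sigma$ take Euler steps of (5), and $\dot\varrho$ is replaced by a difference quotient. Between samples, $R$ and $\hat R$ follow the constant-rate rotations in (7). Write $\mathcal F_n=\sigma(\nu_0,\dots,\nu_{n-1})$ and $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$.

**Definition 2.** The *lifetime* is $T_\Delta=\inf\{t\ge0:e(t)\ge\varrho(t)\}$, where $t$ ranges over all real times.

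**Remark 2.** The same discretization is applied here to both estimators. The separately printed discrete semi-direct recursion in [1] differs from its continuous counterpart, notably by an extra factor $\mathcal E$ in the update of $\hat\sigma$. That variant is not treated.

In matrix coordinates, a sampled step differs from an Euler–Maruyama step of (5) by a term with conditional mean $o(\Delta)$ and conditional variance $O(\Delta^2)$. This holds uniformly on compact subsets of $\{e<\varrho,\ q_0\ne0\}$, where the coefficients are Lipschitz in the state. By Lemma 1 and the standard localization argument for Euler schemes [15], the sampled state converges to the solution of (5) in probability, uniformly on bounded time intervals.

The next lemma covers the much longer times needed here. For $0<\eta<1$, let $n_\eta$ be the first $n$ with $\Delta\lambda_{\max}(N_nK_n)>2-\eta$.

**Lemma 2.** Let Assumption 1 hold, and fix $\eta,\zeta\in(0,1)$ and $0<\epsilon\le1/100$. There are $T_0,c,C>0$ such that, for all small $\Delta$, the following holds with probability at least $1-\zeta$. One has
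$$c\Delta^{-2}\le t_{n_\eta}\le C\Delta^{-2},\qquad T_\Delta>t_{n_\eta}.$$
At every $t=t_n\in[T_0,t_{n_\eta}]$,
$$\|x\|\le t^{-1/4+3\epsilon},\quad\|\tilde b\|\le t^{1/4+2\epsilon},\quad c\sqrt t\le k_i\le C\sqrt t, \tag{8}$$
$$\|k\|^2-\tfrac13\Delta\lambda_+\|k\|^3-Ct^{0.9}\le\Gamma\sum_{j<n}\Delta\,\mathrm{Tr}\{N_jQ^2\}\le\|k\|^2+Ct^{0.9}. \tag{9}$$
In the aligned case, also
$$\big|k_i^2-\tfrac13\Delta N_{ii}k_i^3-\Gamma N_{ii}Q_i^2t\big|\le Ct^{0.9}. \tag{10}$$

**Proof.** See Appendix B.

## IV. Long-Time Behavior of the Stochastic Estimators

### A. Continuous Form

**Theorem 1.** Under Assumption 1, the estimator (5) almost surely keeps $e(t)<\varrho(t)$ for all $t$ and has the following properties as $t\to\infty$.

(i) $\|\tilde R\|_I=O(t^{-1/2+\epsilon})$ for every $\epsilon>0$, while $\liminf t^{-1/2}\int_0^t\|\tilde R\|_I\,ds>0$.

(ii) The noise estimate diverges, with
$$\|\hat\sigma(t)\|^2\sim\frac{\gamma_2}{4\varrho_\infty}\int_0^t\mathrm{Tr}\{NQ^2\}\,ds .$$

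(iii) In the aligned case, $\hat\sigma_i(t)\sim Q_i\sqrt{\gamma_2N_{ii}t/(4\varrho_\infty)}$.

Thus the attitude convergence announced in [1] is true, although $\hat\sigma$ is unbounded. For the semi-direct estimator, a consistent estimate of $Q_i^2$ is $4\varrho_\infty\hat\sigma_i^2/(\gamma_2t)$.

**Proof.** Prescribed performance and the lower bound in (i) follow from Lemma 1. Fix $T'>T_0$ and let $\Delta\to0$ in Lemma 2. The inequalities there are closed conditions on the path. Hence, with probability at least $1-\zeta$, the solution of (5) satisfies (8)–(10) on $[T_0,T']$, with $\Delta=0$ and the sum replaced by an integral. Let $T'\to\infty$ and then $\zeta\to0$. Since $\|\tilde R\|_I$ is eventually comparable with $\|x\|^2$, (8) gives (i). Substituting $\hat\sigma=\varrho_\infty k/2$ in (9) and (10) gives (ii) and (iii). ∎

### B. Discrete Form

**Theorem 2.** Let Assumption 1 hold, and let $\Delta\to0$ with all other data fixed.

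(i) For every $\epsilon>0$, with probability tending to one,
$$\frac4{3\lambda_+^3}-\epsilon\le\frac{\gamma_2\mathrm{Tr}\{Q^2\}}{\varrho_\infty^3}\,\Delta^2T_\Delta\le\frac6{\lambda_-^3}+\epsilon .$$

(ii) In the aligned case,
$$\Delta^2T_\Delta\longrightarrow\frac{4\varrho_\infty^3}{3\gamma_2\max_iN_{ii}^3Q_i^2}\quad\text{in probability.} \tag{11}$$

Put $G(\kappa)=\kappa^2-\kappa^3/3$. By (10), $G(\Delta N_{ii}k_i)$ rises at a constant rate towards $G(2)=4/3$, where the linearized update loses stability. Linear instability alone does not imply a violation, since the nonlinear error could oscillate inside the bound. Most of the proof shows that such behavior cannot last long.

**Proof.** *Step 1: lower bounds.* Work on the event of Lemma 2. Let $n'\le n_\eta$ be the first step with $\Delta\lambda_+\|k\|>2-\eta$. The overshoot is $o(1)$, so (9) gives
$$G(2-\eta)\le\Gamma\lambda_+^3\mathrm{Tr}\{Q^2\}\Delta^2t_{n'}+o(1).$$
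In the aligned case, (10) and the monotonicity of $G$ on $[0,2]$ give
$$\Delta^2t_{n_\eta}=\frac{G(2-\eta)}{\Gamma\max_iN_{ii}^3Q_i^2}+o(1). \tag{12}$$
Since $T_\Delta>t_{n_\eta}$ and $\eta,\zeta$ are arbitrary, both lower bounds follow.

*Step 2: bounds that hold until failure.* Call step $n$ *fatal* if $e\ge\varrho$ somewhere on $[t_n,t_{n+1}]$, or if $\|\nu_n\|>1$. The second event has probability $o(1)$ of occurring within $\Delta^{-4}$ steps. It therefore suffices to bound the first fatal step.

Start at $n_{1/2}$, on the event of Lemma 2. From then on, $\Delta k_i\ge\kappa_0$ for a constant $\kappa_0>0$, and $\varrho=\varrho_\infty+o(\Delta)$. Put $d_n=\Delta\tilde b_n$, which initially has norm at most 1. By (5),
$$u_n=d_n-F_nx_n+\nu_n, \tag{13}$$
where $F_n$ is diagonal and $F_{n,ii}\ge\frac14\Delta k_{n,i}\cosh^2\mathcal E_n$.

In a nonfatal step, the geodesic $\tilde R_n\exp(s[\Delta\Omega_n+u_n]_\times)$, $0\le s\le1$, stays in a fixed ball of radius less than $\pi/2$. Geodesics of length at most $\pi$ are minimizing, so its length equals the distance between its endpoints. Therefore
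$$\|u_n\|\le\pi,\qquad\|u_n\|\le C(\|x_n\|+\|x_{n+1}\|+\Delta). \tag{14}$$

We claim that, before the first fatal step,
$$\|d_n\|_\infty\le5,\qquad\|F_nx_n\|_\infty\le10,\qquad\mathcal E_n\le\mathcal E_*, \tag{15}$$
with a constant $\mathcal E_*$. Suppose the first bound holds at $n$. Then (13) and (14) give the second. The third follows because $\Delta k_i\ge\kappa_0$ and $\|x\|\ge c$ when $\mathcal E\ge1$. Hence $d_{n+1}=d_n-\omega_nx_n$ with $0<\omega_n\le C\Delta^2$. If $|d_{n,i}|>\pi+1$, then (13) forces $x_{n,i}$ to have the sign of $d_{n,i}$, so $|d_{n+1,i}|\le|d_{n,i}|$. Otherwise $|d_{n+1,i}|\le\pi+1+C\Delta^2<5$. This proves (15) by induction.

Progress is measured by $S_n=\Delta\,\mathrm{Tr}\{K_n\}$, which satisfies
$$S_{n+1}-S_n\ge(1-o(1))\Gamma\Delta^2\|x_n\|^2. \tag{16}$$

*Step 3: moderate gains.* Fix $L$, an integer $m\ge2$ and $A>0$. Suppose that no step before $n$ was fatal and $S_n\le L$. Define
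$$Y=\min\Big\{A,\ \Delta^{-1}\sum_{j=0}^m\|x_{n+j}\|^2\Big\},$$
and set $Y=A$ if one of the steps $n,\dots,n+m$ is fatal.

On $\{Y<A\}$, all these errors are $O(\sqrt\Delta)$. By (14), so are $u_n,\dots,u_{n+m-1}$. With $B=\mathbf I_3-\Delta N_nK_n$, Taylor's formula and (13) yield
$$x_{n+j+1}=Bx_{n+j}+N_nd_n+N_n\nu_{n+j}+O(\Delta),\qquad 0\le j<m .$$
Thus, in all cases, $Y\ge\min\{A,\|z+Z\|^2\}-o(1)$. Here $z$ is $\mathcal F_n$-measurable, and $Z$ has the blocks
$$Z_j=\Delta^{-1/2}\sum_{l<j}B^{j-1-l}N_n\nu_{n+l},\qquad 1\le j\le m .$$
Given $\mathcal F_n$, the vector $Z$ is centered Gaussian, with covariance bounded in terms of $L$ and $m$. By (4), for large $A$ and then small $\Delta$,
$$\mathbb E_nY\ge\Big(1-\frac1m\Big)\sum_{j=1}^m\sum_{l<j}\|B^lN_nQ\|_F^2. \tag{17}$$
The right side is always at least $(m-1)\lambda_-^2\mathrm{Tr}\{Q^2\}$. If the spectral radius of $B$ is at least $1-1/m$, it is at least $cm^2$, with $c$ independent of $L$ and $m$.

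Apply this to consecutive blocks of $m+1$ steps. The variables $Y-\mathbb E_nY$ are bounded martingale differences, so their sums over $O(\Delta^{-3})$ blocks are $o(\Delta^{-3})$ in probability. By (16), unless a fatal step comes first, the following statements hold with probability tending to one.

- (a) For $L\ge6/\lambda_-$, $S$ reaches $6/\lambda_-$ within time $\Big(\dfrac{m+1}{m-1}\cdot\dfrac{6}{\Gamma\lambda_-^3\mathrm{Tr}\{Q^2\}}+o(1)\Big)\Delta^{-2}$.
- (b) Once the spectral radius of $B$ is permanently at least $1-1/m$, $S$ exceeds $L$ within a further time $CLm^{-1}\Delta^{-2}$.

The hypothesis of (b) holds when $S\ge6/\lambda_-$, because then $\Delta\lambda_{\max}(NK)\ge\Delta\lambda_-\max_ik_i\ge2$. In the aligned case it holds from $n_{1/m}$ onward.

*Step 4: large gains.* Suppose that no step before $n$ was fatal and $S_n\ge L$, with $L$ large. Both $d_{n+1}$ and $K_{n+1}$ are $\mathcal F_n$-measurable. Choose $i$ with $\kappa:=\Delta k_{n+1,i}\ge S_n/3$. Then
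$$u_{n+1,i}=d_{n+1,i}+\nu_{n+1,i}-\kappa\,\phi(\tilde R_{n+1}),\qquad\phi=\kappa^{-1}F_{ii}\,x_i .$$
As a function of the attitude error, $\kappa^{-1}F_{ii}$ is at least $1/4$ and has uniformly bounded $C^2$ norm on $\{\mathcal E\le\mathcal E_*+1\}$. If steps $n$ and $n+1$ are nonfatal, (15) gives $|x_{n+1,i}|\le C/L$. Since $H$ is uniformly invertible, it follows that $\|\nabla\phi(\tilde R_{n+1})\|\ge c$.

Condition on $\mathcal F_n$ and $\nu_{n+1}$, and write $\nu_n=\sqrt\Delta\,Qg$ with $g$ standard Gaussian. Suppose that some $g$ in the ball $\|g\|\le4$ makes both steps nonfatal. By (14), the differential of the exponential map is uniformly invertible at that point. So the function $g\mapsto\phi(\tilde R_{n+1})$ has a gradient of norm at least $c\sqrt\Delta$ there. Its Hessian is $O(\Delta)$ throughout the ball. Its derivative in one fixed direction is therefore at least $c\sqrt\Delta/2$ on the whole ball.

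Integrating along that direction gives, for $\theta>0$,
$$\mathbb P\big\{\text{both steps nonfatal},\ \|g\|\le4,\ |u_{n+1,i}|\le\theta\kappa\sqrt\Delta\ \big|\ \mathcal F_n\big\}\le C\theta .$$
If no such $g$ exists, this bound is trivial. Fix a small $\theta$, and note that $\mathbb P\{\|g\|>4\}\le3/16$. With conditional probability at least $1/2$, either a step is fatal or $\|u_{n+1}\|>\theta\kappa\sqrt\Delta$.

By (14) and (16), with conditional probability at least $1/2$, either one of the steps $n,n+1,n+2$ is fatal, or
$$S_n\le C\Delta^{-1/2}\quad\text{and}\quad S_{n+3}\ge S_n+c\Delta^3S_n^2 .$$
The second alternative lowers $1/S$ by at least $c\Delta^3/2$, so it can occur at most $C/(L\Delta^3)$ times. The expected remaining time to a fatal step is thus at most $CL^{-1}\Delta^{-2}+O(\Delta)$, with $C$ independent of $L$ and $m$.

*Step 5: conclusion.* Choose $L$ large, then $m$ large, and let $\Delta\to0$. By Markov's inequality, (b) and Step 4 contribute an arbitrarily small multiple of $\Delta^{-2}$, with probability arbitrarily close to one. Hence (a) gives the upper bound in (i). Equation (12) with $\eta=1/m$ gives the upper bound in (ii). ∎

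### C. Remarks on Implementation

The limit (11) does not contain $k_w$ or $\gamma_1$, so retuning these gains does not help to leading order. The classical device of parameter projection [16] does help, provided the cap is matched to the sampling period.

**Proposition 1.** Let Assumption 1 hold. After each update, replace $\hat\sigma_i$ by $\min\{\hat\sigma_i,\ \varrho_\infty/(2\lambda_+\Delta)\}$. Then, for every $r>0$, $\mathbb P\{T_\Delta>\Delta^{-r}\}\to1$ as $\Delta\to0$.

**Proof.** The cap is $\Delta\lambda_+k_i\le1$. Until it first acts, Appendix B applies with $\eta=1/2$. By (8), this happens at a time $t_c$ comparable with $\Delta^{-2}$. Afterwards every $k_i$ remains comparable with $\sqrt{t_c}$, by monotonicity and the cap.

Steps 2 and 3 of Appendix B need only such gain bounds, the stability margin, and $0\le k_{n+1,i}-k_{n,i}\le C\Delta\|x_n\|^2$ to control $x$ and $\tilde b$. They therefore remain valid with $t$ replaced by $\min\{t,t_c\}$. Between $t_c$ and $\Delta^{-r}$, the drift in (23) sums to $O(\Delta^{2\epsilon p-1-r})$, which tends to zero for large $p$. Over the same interval, $\max_n\|\nu_n\|\le\Delta^{1/3}$ with probability tending to one. The maximal inequality of Step 3 then excludes a violation with probability arbitrarily close to one. ∎

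## V. Numerical Illustration

The simulations in [1] use $\varrho_\infty=0.048$, $\ell=4$, $\gamma_2=0.1$ and $\Delta=0.01$ s. Reading the gyro standard deviation of $0.3$ rad/s as a per-sample value gives $Q_i^2=9\times10^{-4}$ rad²/s. The design conditions of Assumption 1 hold. For the semi-direct estimator, (11) gives the following values.

| $\varrho_\infty$ | Allowed error angle | Lifetime from (11) |
|---|---|---|
| 0.048 | 25.3° | 16384 s (4.6 h) |
| 0.024 | 17.8° | 2048 s |
| 0.012 | 12.6° | 256 s |

For narrow bounds, the formula scales as the sixth power of the allowed angle. These numbers evaluate the limit formula with exact vector measurements. They are not simulations, and no error bound at this particular $\Delta$ is claimed.

## VI. Conclusion

Under Assumption 1, the continuous estimators of [1] keep their prescribed performance and converge almost surely, while their gain grows like $\sqrt t$. After sampling, the same growth limits their life to a time of order $\Delta^{-2}$. For the semi-direct estimator this time is asymptotically deterministic and is given by (11). A cap on the gain extends it beyond every power of $1/\Delta$. Noisy vector measurements and the exact constant for a nonaligned direct estimator are not covered here.

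## Appendix A: Proof of Lemma 1

Use the Lyapunov function of [1],
$$U=V+\frac{\|\tilde b\|^2}{2\gamma_1}+\frac1{\gamma_2}\sum_i(\hat\sigma_i-Q_i^2)^2 .$$
Since $\partial\mathcal E/\partial e=2\mu$, the second-order Itô term arising from (6) is
$$\tfrac12\mu^2(V''+2V'\tanh\mathcal E)\|Qx\|^2\le2\mu^2V''\|Qx\|^2 .$$
The adaptation laws cancel this upper bound, the bias term and the first term of $W$. By (1), the second term of $W$ contributes at most $-2\mu V'\chi e$. The time dependence of $\varrho$ contributes $-2\mu V'e\dot\varrho/\varrho$. Hence
$$dU\le\mu V'\big(\tfrac12\mathrm{Tr}\{HQ^2\}-2k_w\mu e\mathcal E\big)dt+d\mathcal M\le C\,dt+d\mathcal M, \tag{18}$$
where $d\mathcal M=\mu V'x^\top Q\,d\beta$. The last inequality uses $2\mu e=\sinh\mathcal E\cosh\mathcal E$. Thus $\mathcal E$, $\hat b$ and $\hat\sigma$ cannot explode in finite time.

It remains to exclude $q_0=0$. If $\varrho\le2\varrho_\infty$, then $q_0^2\ge1-2\varrho_\infty/\lambda_->0$. Otherwise $\chi\ge\ell/2>\max_iQ_i^2/4$. While $U$ is bounded, Itô's formula and (1) bound the drift of $-\log|q_0|$ by
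$$C+C\frac{\|q\|}{|q_0|}-\Big(\frac\chi2-\frac{\max_iQ_i^2}8\Big)\frac{\|q\|^2}{q_0^2},$$
which is bounded above. So $q_0$ does not reach zero, and the solution is global.

Let $U^*_t=\sup_{s\le t}U_s$. Since $V'\le V''$ and $V'\le C(1+U)$,
$$\langle\mathcal M\rangle_t\le C(1+U_t^*)\sum_i\hat\sigma_i(t)\le C(1+U_t^*)^{3/2}.$$
Almost surely, $|\mathcal M_t|=O(1+\langle\mathcal M\rangle_t^{0.6})=O((1+U_t^*)^{0.9})$. By (18), $U_t^*\le Ct$ eventually, with deterministic $C$. Therefore $\|\hat\sigma\|$, $\|\tilde b\|$ and $\int_0^t\|x\|^2ds$ are eventually at most $C\sqrt t$.

Discard an initial interval, so that $\varrho<\lambda_-/2$ with a margin. Then $\|W\|^2\le C(1+\|\hat\sigma\|^2)\sum_i\dot{\hat\sigma}_i$, and so $\int^t\|W\|^2ds\le Ct^{3/2}$. Also
$$dx=\big(H(\tilde b-W)+O(1)\big)dt+HQ\,d\beta .$$
By (2), the drift of $\tilde b^\top x$ is at least
$$c\|\tilde b\|^2-C\Big(1+\|W\|^2+\sum_i\dot{\hat\sigma}_i\Big).$$
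Its martingale part is almost surely $o(\int^t\|\tilde b\|^2ds)+O(1)$. Hence $\int_0^t\|\tilde b\|^2ds\le Ct^{3/2}$ eventually.

Finally, apply Itô's formula to the bounded process $x_i^2$. Its second-order term is at least $c$, by (2), and its martingale part is $o(t)$. The Cauchy–Schwarz inequality gives
$$ct\le C\Big(\int_0^tx_i^2ds\Big)^{1/2}t^{3/4}+o(t).$$
Thus $\int_0^tx_i^2ds\ge c\sqrt t$ eventually, and the same lower bound holds for $k_i$. ∎

## Appendix B: Proof of Lemma 2

Write $t=t_n$ and $w=t^\epsilon$.

*Step 1: entrance.* For a large $T$, consider the open set of times and states defined by
$$t>T,\quad e<\varrho,\quad\|x\|<wt^{-1/4},\quad\|\tilde b\|<wt^{1/4},\quad \min_ik_i>c_1\sqrt t,\quad\|k\|<C_1\sqrt t .$$
By Lemma 1, the times in $[s,2s]$ at which the continuous solution lies outside this set have measure $O(s^{1-2\epsilon})$. So the set is visited almost surely. By convergence on bounded intervals, there is $T_0$ with the following property for all small $\Delta$. With probability at least $1-\zeta/2$, the sampled estimator first enters the set at a step $n_0$ with $\tau=t_{n_0}\le T_0$, without an earlier violation. Condition on $\mathcal F_{n_0}$ on this event.

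Put $C_2^2=C_1^2+2\Gamma\lambda_+\mathrm{Tr}\{Q^2\}/\eta+1$. A constant $c_2<c_1/2$ is chosen in Step 5. Stop at the first $n_*\ge n_0$ at which $n_\eta$ is reached, or a noise increment since $n_0$ has exceeded $\Delta^{1/3}$ in norm, or one of the following bounds fails:
$$\|x\|\le w^3t^{-1/4},\quad\|\tilde b\|\le w^2t^{1/4},\quad\min_ik_i\ge c_2\sqrt t,\quad\|k\|\le C_2\sqrt t. \tag{19}$$
Constants in Steps 2–4 do not depend on $T$ or $\Delta$. For $n<n_*$ one has $\Delta\lambda_-k_i\le2$, so $\Delta\sqrt t\le C$. In particular $n_*=O(\Delta^{-3})$, and stopping because of a large noise increment has probability $o(1)$.

*Step 2: local expansion.* For $n_0\le n<n_*$, (5) and (19) give $W=Kx+O(1)$. The vector $v=\Delta(\tilde b-W)$ satisfies
$$\|v\|\le C\Delta w^3t^{1/4}\le Cw^3t^{-1/4}.$$
If $\|\nu_n\|\le\Delta^{1/3}$, the whole step therefore stays near $\mathbf I_3$, and no violation occurs. Taylor's formula gives $\mathbb E_nx_{n+1}=x+Hv+O(\|v\|^2+\Delta)$. With $B_n=\mathbf I_3-\Delta N_nK_n$, it follows that
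$$\begin{aligned}
x_{n+1}&=B_nx_n+\Delta N_n\tilde b_n+O(\Delta w^6)+m_n,\\
\tilde b_{n+1}&=\tilde b_n-\Delta ax_n+O(\Delta t^{-1/2}),\\
k_{n+1,i}&=k_{n,i}+\Delta\Gamma x_{n,i}^2\big(1+O(w^6t^{-1/2})\big).
\end{aligned} \tag{20}$$
All the remainders are $\mathcal F_n$-measurable. The term $m_n=x_{n+1}-\mathbb E_nx_{n+1}$ satisfies
$$\mathbb E_n\|m_n\|^p\le C_p\Delta^{p/2},\qquad\mathbb E_nm_nm_n^\top=\Delta N_nQ^2N_n+O(\Delta w^3t^{-1/4}).$$
These estimates use the globally bounded derivatives of the exponential map on $\mathfrak{so}(3)$.

To separate the slow bias error from the fast attitude error, put $y_n=\tilde b_n-aK_n^{-1}N_n^{-1}x_n$. This is a perturbed-state argument of the kind used in [17]. The matrix $K_{n+1}^{-1}N_{n+1}^{-1}$ is $\mathcal F_n$-measurable and differs from $K_n^{-1}N_n^{-1}$ by $O(\Delta t^{-1/2})$. Hence
$$y_{n+1}=(\mathbf I_3-\Delta aK_n^{-1})y_n+O(\Delta w^6t^{-1/2})+m_n', \tag{21}$$
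where $\mathbb E_nm'_n=0$ and $\mathbb E_n\|m_n'\|^p\le C_p(\Delta/t)^{p/2}$.

*Step 3: bounds on the errors.* In the norm $|x|_n^2=x^\top N_n^{-1}x$, the matrix $B_n$ is self-adjoint with spectrum in $[-1+\eta,\,1-\Delta\lambda_-c_2\sqrt t]$. Its norm is therefore at most $1-c\Delta\sqrt t$. Consecutive norms differ by a factor $1+O(\Delta)$, which this contraction absorbs for large $T$.

Apply (3) to (20) with $\alpha=c\Delta\sqrt t$ and $h=Cw^2t^{-1/4}$. Apply it to (21) with $\alpha=c\Delta/\sqrt t$ and $h=Cw^6$. This gives
$$\begin{aligned}
\mathbb E_n|x_{n+1}|_{n+1}^p&\le(1-c\Delta t^{1/2})|x_n|_n^p+C_p\Delta t^{1/2}(w^2t^{-1/4})^p,\\
\mathbb E_n\|y_{n+1}\|^p&\le(1-c\Delta t^{-1/2})\|y_n\|^p+C_p\Delta t^{-1/2}w^{6p}.
\end{aligned} \tag{22}$$
Define $\mathcal Z_n=(t^{1/4}w^{-3}|x_n|_n)^p+(t^{-1/4}w^{-2}\|y_n\|)^p$. The first weight grows by a factor $1+O(\Delta/t)$ per step, and the second decreases. So, for large $T$,
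$$\mathbb E_n\mathcal Z_{n+1}\le\mathcal Z_n+C_p\Delta t^{1/2-\epsilon p}. \tag{23}$$
Take $p$ even with $\epsilon p\ge3$. Then $\mathcal Z_{n_0}\le CT^{-3}$. Failure of either of the first two bounds in (19) forces $\mathcal Z_{n_*}\ge c$. By the supermartingale maximal inequality, this has probability $O(T^{-3/2})$.

*Step 4: energy balance.* Let $P_n$ be either $N_n^{-1}$ or the projection onto a coordinate axis. Define
$$D_n=\sum_{j=n_0}^{n-1}\Big(x_j^\top(P_j-B_j^\top P_jB_j)x_j-\Delta\,\mathrm{Tr}\{P_jN_jQ^2N_j\}\Big).$$
Telescope $x_n^\top P_nx_n$ using (20). This expresses $D_n$ as the sum of bounded endpoint terms, a martingale with step variance $O(\Delta)$, and remainders of size $O(\Delta w^3t^{-1/4}(\|y\|+w^6))$ per step.

For $s\ge\tau$, the second line of (22) with $p=2$ gives
$$\mathbb E\sum_{n_0\le n<n_*,\ t_n\le s}\Delta t_n^{-1/2}\|y_n\|^2\le Cs^{1/2+12\epsilon}.$$
The Cauchy–Schwarz and Doob inequalities now yield
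$$\mathbb E\max_{n\le n_*,\ t_n\le s}|D_n|\le Cs^{3/4+9\epsilon}\le Cs^{0.84}.$$
Apply Markov's inequality at $s=2^j\tau$, $j\ge1$. With probability $1-O(T^{-0.06})$, all four choices of $P$ satisfy
$$|D_n|\le t_n^{0.9}\qquad(n_0\le n\le n_*). \tag{24}$$

*Step 5: bounds on the gains.* For $P=N^{-1}$, the trace in $D_n$ is $\mathrm{Tr}\{NQ^2\}$, and the quadratic term is $\mathcal D=2\Delta x^\top Kx-\Delta^2x^\top KNKx$. It satisfies
$$\max\{\eta,\ 2-\Delta\lambda_+\|k\|\}\,\Delta x^\top Kx\le\mathcal D\le2\Delta x^\top Kx. \tag{25}$$
By (20), the increment of $\|k\|^2$ is $2\Gamma\Delta x^\top Kx+O(\Delta w^{12}t^{-1/2})$. Summing with (24) and (25) gives
$$\|k_n\|^2\le C_1^2\tau+2\Gamma\lambda_+\mathrm{Tr}\{Q^2\}t/\eta+Ct^{0.9}<C_2^2t$$
for large $T$.

For the projection onto axis $i$, the quadratic term is at most $2\Delta|x_i|\,\|NKx\|$. Moreover, $\sum\Delta x_i^2\le2k_{n,i}/\Gamma$ by (20). Hence (24) and the Cauchy–Schwarz inequality give
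$$\lambda_-^2\min_jQ_j^2\,(t-\tau)\le C'k_{n,i}^{1/2}t^{3/4}+t^{0.9},$$
where $C'$ depends on $C_2$ but not on $c_2$. For $t\ge2\tau$ this implies $k_{n,i}\ge c'\sqrt t$, with $c'$ independent of $c_2$. For $t\le2\tau$, monotonicity gives $k_{n,i}\ge c_1\sqrt{t/2}$. Choose $c_2<\min\{c',c_1/2\}$.

For large $T$ and small $\Delta$, no bound in (19) fails and $n_*=n_\eta$, with total probability at least $1-\zeta$. This proves (8), the bounds on $t_{n_\eta}$, and $T_\Delta>t_{n_\eta}$.

The increment of $\|k\|^2-\frac13\Delta\lambda_+\|k\|^3$ is at most $1-\frac12\Delta\lambda_+\|k\|$ times that of $\|k\|^2$. Summing with (24) and (25) gives (9), once the initial terms, which are $O(T_0)$, are absorbed into $C$.

In the aligned case, the quadratic term for axis $i$ is $\Delta N_{ii}k_i(2-\Delta N_{ii}k_i)x_i^2$. Up to $O(\Delta w^{12}t^{-1/2})$, this is $N_{ii}/\Gamma$ times the increment of $k_i^2-\frac13\Delta N_{ii}k_i^3$. The corresponding trace is $N_{ii}^2Q_i^2$, so (24) gives (10). ∎
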